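# Uniform Convergence of the Empirical NTK Forces the Curse of Dimensionality in Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu, Tian and Chen (2025) showed that under the cross-entropy loss the empirical neural tangent kernel (NTK) does not converge uniformly in time. Uniform convergence can be restored by using the square loss or by smoothing the labels. We prove that such repairs have a large statistical cost, already for noiseless halfspaces on the sphere in $\mathbb R^d$.

Consider fully connected or residual ReLU networks of any depth, and any nonnegative classification loss with positive second derivative. If the empirical NTK converges uniformly in time, the overtrained wide network has classification error $\Omega(n^{-8/(d-1)})$ in fixed dimension. In high dimension it needs $d^{\Omega(\varepsilon^{-1/4})}$ samples to reach error $\varepsilon$. For the square loss this holds at every prescribed stopping time. With cross-entropy, a sample size nearly linear in $d$ suffices.

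The obstruction is not specific to these networks. We prove the same lower bound for ridge regression with an intercept on an arbitrary feature map, under a mild spectral condition, even when the features can represent every target classifier exactly.

## 1 Introduction

Neural networks owe much of their practical success to classification, where they are almost always trained with cross-entropy. Their statistical theory has mostly developed around the square loss. One reason is the NTK (Jacot et al., 2018). Under the square loss, the empirical NTK of a wide network stays near a fixed kernel for all time (Lai et al., 2023; Li et al., 2024). Questions about generalization then reduce to kernel regression.

Yu, Tian and Chen (2025) proved that this uniform convergence fails for cross-entropy at every finite width. The loss has no minimizer, and the logits cannot grow forever while the kernel stays bounded. A natural response is to replace cross-entropy by a loss for which the theory works.

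This paper asks what that replacement costs. We show that it can turn a nearly linear sample complexity into a superpolynomial one. Among losses with positive second derivative, divergence of the empirical NTK is necessary for an overtrained wide network to learn halfspaces efficiently.

### 1.1 Related Work

Plenk et al. (2026) recover lazy training for cross-entropy when the targets have full support, as with label smoothing. The square loss performs well in experiments (Hui and Belkin, 2021) and has classification guarantees in the kernel regime (Hu et al., 2021; Lai et al., 2024). In some highly overparameterized linear models it gives the same classifier as the support vector machine (Muthukumar et al., 2021). On the other hand, Paccolat et al. (2020) predict by scaling arguments that the support vector machine escapes the curse of dimensionality on smooth boundaries. Cui et al. (2022) derive different rates for ridge and max-margin classification under a Gaussian design.

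Classical lower bounds for linear methods concern squared error (Barron, 1993), or classes that no small feature space represents (Kamath et al., 2020). They do not bound the classification error for halfspaces, since $d+1$ features represent all halfspaces exactly.

The closest result is that of Ghorbani et al. (2021). When $n$ grows as a power of $d$, ridge regression with a rotation-invariant kernel asymptotically learns a low-degree projection of the target. In that regime, a misplaced decision boundary can be read off from the projection. Our bounds are non-asymptotic, cover all relations between $n$ and $d$, and include kernels without any symmetry.

We borrow two ideas. The learnability of an eigenfunction, and its conservation law, come from Simon et al. (2023). The view of a smoother's quadratic form as a perimeter comes from threshold dynamics (Esedoğlu and Otto, 2015).

### 1.2 Main Content and Contributions

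Our main contribution is a lower bound on the *classification* error of least squares. Theorem 1 states it for networks, Theorem 2 for rotation-invariant kernels with general regularization, and Theorem 3 for arbitrary kernels. All three follow from one inequality, which detects a systematic displacement of the decision boundary.

Sections 2 and 3 introduce the setting and the NTK. Section 4 states the results, Section 5 explains the proof, and Section 6 discusses limitations. Complete proofs are in the appendix.

## 2 Preliminaries

### 2.1 Basic Settings and Notations

Let $d\ge4$ and let $\mathbb S$ be the unit sphere in $\mathbb R^d$. Unless stated otherwise, the inputs $X=(x_1,\dots,x_n)$ and the test point $x$ are independent and uniform on $\mathbb S$. Labels come from an independent random halfspace:
$$y(z)=\operatorname{sign}(\omega\cdot z-\tau),\qquad \omega\sim N(0,I_d),\quad \tau\sim N(0,1).$$
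Write $y_i=y(x_i)$ and $\mathbf y=(y_i)_i$. For a learned function $f$, define
$$\mathcal E^-(f)=\mathbb P\big(y(x)f(x)<0\big),\qquad \mathcal E^+(f)=\mathbb P\big(y(x)f(x)\le0\big).$$
The probability is over the halfspace, the sample, the test point and any initialization. We bound $\mathcal E^-$ from below and $\mathcal E^+$ from above, so tie-breaking does not matter. A lower bound on this average also holds for some fixed halfspace.

Sample size is measured by the degree
$$k_d(n)=\min\{k\ge1:D_k\ge n\},\qquad D_k=\prod_{j=0}^{k-1}\frac{d+2j}{2j+1}.$$
The product formula gives the following facts.

- For fixed $d$, $D_k\asymp k^{(d-1)/2}$, so $k_d(n)\asymp n^{2/(d-1)}$.
- $D_k\ge d^k/(2k-1)!!$. Hence $k_d(d^p)\le p+1$ for an integer $p$ and all large $d$.
- $k_d(n)\le k_4(n)\le Cn^{2/3}$.
- $k_d(2n)\le2k_d(n)$, because the $j$-th factor is at least $(j+1)/j$ for $j\ge1$.

For kernels or matrices, $A\succeq B$ means that $A-B$ is positive semidefinite. We write a dot-product kernel as $K(\rho)$, where $\rho=x\cdot z$.

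### 2.2 Neural Network

We use the two architectures of Yu, Tian and Chen (2025). They have $L$ hidden layers, width $m$, ReLU activation $\sigma$, and output $f(x;\theta)=W^{(L+1)}\alpha^{(L)}$.

**Fully connected network (FCN).**
$$\alpha^{(0)}=x,\qquad \alpha^{(l)}=\sqrt{2/m}\,\sigma\big(W^{(l)}\alpha^{(l-1)}+b^{(l)}\big).$$

**Residual network (ResNet).** For a fixed $a>0$, set $\alpha^{(0)}=(Ax+b)/\sqrt m$ and
$$\tilde\alpha^{(l)}=\sqrt{2/m}\,\sigma\big(W^{(l)}\alpha^{(l-1)}+b^{(l)}\big),\qquad
\alpha^{(l)}=\alpha^{(l-1)}+\frac a{\sqrt m}\big(V^{(l)}\tilde\alpha^{(l)}+\tilde b^{(l)}\big).$$
The ResNet biases $b^{(l)},\tilde b^{(l)}$ start at zero. All other parameters start as independent standard Gaussians.

**Loss function.** Call $\ell:\mathbb R\to[0,\infty)$ *admissible* if it is $C^2$, $\ell''>0$ and $\ell'(0)<0$. Cross-entropy, $\ln(1+e^{-z})$, is admissible and has no minimizer. The square loss $(z-1)^2/2$ is admissible and has one. So does the label-smoothed loss
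$$(1-\eta)\ln(1+e^{-z})+\eta\ln(1+e^{z}),\qquad 0<\eta<1/2.$$

All parameters follow gradient flow on $\mathcal L=\sum_i\ell(y_if(x_i;\theta))$. That is, $\theta_t$ is absolutely continuous and, for almost every $t$,
$$\dot\theta_t=-\sum_i\ell'(y_if_t(x_i))\,y_i\nabla_\theta f_t(x_i),\qquad f_t=f(\cdot\,;\theta_t).$$
At a kink, $\nabla_\theta f$ denotes a Clarke subgradient. The chain rule holds for almost every $t$ because $f$ is semialgebraic (Davis et al., 2020). Our results apply to any measurable choice of solution.

## 3 Neural Tangent Kernel

### 3.1 Empirical NTK and NTK

The empirical NTK is $K_t(x,z)=\langle\nabla_\theta f_t(x),\nabla_\theta f_t(z)\rangle$. To describe its limit $K_{\rm NT}$ at initialization, put
$$\kappa_0(u)=1-\frac{\arccos u}{\pi},\qquad \kappa_1(u)=u\kappa_0(u)+\frac{\sqrt{1-u^2}}\pi.$$
Starting from $\Sigma_0(\rho)=1+\rho$, write
$$r_l=\Sigma_l/\Sigma_l(1),\qquad T_l=\Sigma_{l-1}(1)\,\kappa_1(r_{l-1}),\qquad \dot T_l=\kappa_0(r_{l-1}).$$
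For the FCN, $\Sigma_l=T_l+1$ and
$$K_{\rm NT}=T_L+\sum_{l=1}^L\Sigma_{l-1}\prod_{j=l}^L\dot T_j.$$
For the ResNet, $\Sigma_l=\Sigma_{l-1}+a^2T_l$. With $B_l=\prod_{j=l+1}^L(1+a^2\dot T_j)$,
$$K_{\rm NT}=\Sigma_L+\Sigma_0B_0+a^2\sum_{l=1}^LB_l\big[T_l+1+(\Sigma_{l-1}+1)\dot T_l\big].$$

### 3.2 Positivity of the NTK

The covariance of the labels is
$$\Psi(x\cdot z)=\mathbb E\,y(x)y(z)=\frac2\pi\arcsin\frac{1+x\cdot z}2.$$

**Proposition 1.** *For both architectures, $K_{\rm NT}$ is a power series in $\rho$ with nonnegative coefficients, and it is strictly positive definite on $\mathbb S$. With constants depending only on $L$ and $a$,*
$$0\le K_{\rm NT}\le C,\qquad K_{\rm NT}(1)-K_{\rm NT}(\rho)\le C\sqrt{1-\rho},\qquad K_{\rm NT}\succeq c\,(1+\rho+\Psi).$$

## 4 Main Results

### 4.1 The Cost of Uniform Convergence

We say that the empirical NTK *converges uniformly* if
$$\sup_{t\ge0}\max_{i,j}|K_t(x_i,x_j)-K_{\rm NT}(x_i,x_j)|\to0$$
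in probability as $m\to\infty$.

**Theorem 1.** *Consider either architecture with an admissible loss $\ell$. There are constants $c,C,n_0>0$, depending only on $L$ and $a$, such that the following hold for all $d\ge4$ and $n\ge n_0$.*

*(a) The empirical NTK converges uniformly if and only if $\ell$ has a minimizer.*

*(b) If it converges uniformly, then for every sequence of training times $t_m\to\infty$,*
$$\liminf_{m\to\infty}\mathcal E^-(f_{t_m})\ge c\,k_d(n)^{-4}.$$

*(c) For the square loss, this lower bound holds for every sequence $t_m\ge0$.*

*(d) For cross-entropy and every $t\ge1$,*
$$\limsup_{m\to\infty}\mathcal E^+(f_t)\le C\Big(\frac{d\,k_d(n^3)}n\Big)^{1/3}\ln^2n.$$

The new statements are (b) and (c). Part (a) combines the argument of Yu, Tian and Chen with standard lazy-training estimates. Part (d) is included for comparison and uses a stability argument in the spirit of Schliserman and Koren (2022).

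**Corollary 1.** *The limiting errors in Theorem 1 obey the following bounds.*

| Regime | Cases (b) and (c) | Cross-entropy |
|---|---|---|
| $d$ fixed, $n\to\infty$ | $\Omega(n^{-8/(d-1)})$ | $O(n^{-1/3+2/(d-1)}\ln^2n)$ |
| $d\to\infty$, $d\ln^7d\le n\le d^p$, integer $p$ fixed | at least $c\,(p+1)^{-4}$ | tends to $0$ |

*In cases (b) and (c), reaching a small error $\varepsilon$ in dimension $d\ge1/\varepsilon$ requires $n\ge d^{\Omega(\varepsilon^{-1/4})}$.*

This follows by substituting the bounds of Section 2.1. The lower bound has the right form in both regimes.

**Proposition 2.** *For every integer $l\ge1$, the minimum-norm NTK interpolant $\hat f$ satisfies*
$$\mathcal E^+(\hat f)\le\min\Big\{C_d\,n^{-1/(d-1)},\ \ Cl^{-1/2}+\frac Cn\binom{d+l}{l}\Big\}.$$

Its sample complexity is therefore $\varepsilon^{-\Theta(d)}$ in fixed dimension and $d^{\,\mathrm{poly}(1/\varepsilon)}$ in high dimension.

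### 4.2 Least Squares with Other Kernels

A *filter* is a nonzero, nondecreasing, concave function $g:[0,\infty)\to[0,1]$ with $g(0)=0$. For a kernel $K$ with Gram matrix $\mathbf K$, it defines the estimator
$$\hat f(x)=K(x,X)\,\mathbf K^{+}g(\mathbf K/n)\,\mathbf y,\tag{1}$$
where $\mathbf K^+$ is the pseudoinverse. Gradient flow has $g(\lambda)=1-e^{-nt\lambda}$. Ridge regression has $g(\lambda)=\lambda/(\lambda+\gamma)$. Interpolation has $g(\lambda)=\mathbf 1\{\lambda>0\}$.

**Theorem 2 (Rotation-invariant kernels).** *Let $K\ne0$ be a continuous, pointwise nonnegative, positive semidefinite dot-product kernel. Put $\mu_0=\mathbb EK(x,x_1)$ and $\Gamma=K(1)/\mu_0$. Let $g$ be any filter, possibly depending on $X$, and put $M=\mathbb E[\hat f(x)^2/g(\mu_0)^2]$. There are absolute constants $c,C>0$ such that $n\ge C\Gamma^3$ implies*
$$\mathcal E^-(\hat f)\ge\frac{c}{M\,k_d(n)^4}.$$
*If $K\succeq\beta\Psi$ with $\beta>0$, then $M\le\Gamma^2K(1)/\beta$ for every filter.*

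We now drop all symmetry. Let $K$ be any measurable positive semidefinite kernel, with reproducing kernel Hilbert space $\mathcal H$, and let $\gamma\ge0$. Both may depend on $n$, $d$ and the input distribution. Let $\hat f=\hat\beta+\hat h$ minimize
$$\sum_i\big(y_i-\beta-h(x_i)\big)^2+\gamma\|h\|_{\mathcal H}^2,\qquad\beta\in\mathbb R,\ h\in\mathcal H.\tag{2}$$
For $\gamma=0$, we assume that Gram matrices are almost surely invertible and take the interpolant with the smallest $\|h\|_{\mathcal H}$.

Take the Gram matrix of $n+1$ independent inputs, and let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of its compression to $\mathbf 1^\perp$. Define
$$\chi=\frac1{n+1}\sum_{j=1}^n\frac{\gamma+\lambda_n}{\gamma+\lambda_j}.$$

**Theorem 3 (Arbitrary kernels).** *Let the inputs have any density bounded by $D$ with respect to the uniform distribution on $\mathbb S$. If $\chi\ge\chi_0>0$ with probability at least $1/2$, then the estimator (2) satisfies*
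$$\mathcal E^-(\hat f)\ge c\,\chi_0^2\,k_d(Dn/\chi_0)^{-4}$$
*for an absolute constant $c>0$.*

For $\gamma>0$, we have $\chi\ge1/4$ whenever the degrees of freedom $\sum_j\lambda_j/(\lambda_j+\gamma)$ are at most $n/2$. This covers **every feature map with at most $n/2$ features and every positive ridge**. More generally, $\chi$ is bounded below whenever the median of the numbers $\gamma+\lambda_j$ is comparable to their minimum.

## 5 Proof Sketch

Let $Q\succeq0$ be the residual matrix of a least-squares fit that reproduces constants. The energy $\mathbf y^\top Q\mathbf y$ is zero when all labels agree.

Now sweep a hyperplane from the edge of the data to the center. The energy must rise, because one linear smoother cannot reproduce sharp steps in all directions. When the hyperplane crosses $x_i$, the energy changes by a positive multiple of the leave-one-out prediction at $x_i$. Hence the prediction on the true boundary favors the majority class on average. A Hermite expansion shows that this bias is at least of order $k^{-1/2}$, where $k=k_d(n)$.

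The bias would be harmless if the prediction could change sign within an arbitrarily thin layer. But $n$ samples resolve only about $k$ Hermite degrees. Across a layer of probability $\delta$, the average prediction therefore moves by $O(k\delta)$. With $\delta$ a small multiple of $k^{-3/2}$, the average still has the wrong sign on the minority side. Cauchy–Schwarz turns this into an error probability of order $(\delta k^{-1/2})^2=k^{-4}$.

Lemma 2 makes this precise. Cross-entropy avoids the obstruction because its logits can grow linearly away from the boundary, so it never has to fit a step.

## 6 Discussion

**Conclusion.** For admissible losses, uniform convergence of the empirical NTK forces the overtrained wide network to interpolate its labels. It then inherits a curse of dimensionality from least squares, even though only the sign of its output is scored. The square loss and label smoothing are therefore not statistically equivalent substitutes for cross-entropy in NTK theory.

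**Limitation and Future Work.** We have not optimized the power $4$ or the constants. The stopping time and the ridge may not depend on the labels, and the decision threshold is zero. Tuning them on labeled data gives a different estimator. For label smoothing we treat only overtraining. Losses that are flat on a half-line, such as the hinge loss, are not admissible.

Theorem 3 weakens when $\chi$ is very small. Theorem 1(d) takes the width to infinity first, so it does not describe a fixed network after its kernel has diverged.

## Appendix A. Properties of the NTK

**Proof of Proposition 1.** The functions $\kappa_0$ and $\kappa_1$ are nonnegative and have nonnegative Taylor coefficients. The recursions preserve both properties and do not involve $d$.

Since $\kappa_1(u)\ge u$, we have $r_l\ge r_0=(1+\rho)/2$. Every factor in $K_{\rm NT}$ is thus bounded and lies within $C\sqrt{1-\rho}$ of its value at $1$. This proves the first two bounds.

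Next, $\dot T_l\succeq1/2$, $B_l\succeq1$ and $\dot T_1=(1+\Psi)/2$. By the Schur product theorem, the $l=1$ term for the FCN dominates $2^{-L}(1+\rho+\Psi)$. For the ResNet, use $\Sigma_0B_0+a^2B_1\dot T_1$.

Finally, for distinct points the matrix with entries $((1+x_i\cdot x_j)/2)^q$ tends to $I$ as $q\to\infty$. Every odd $q$ appears in $\Psi$ with a positive coefficient, so $\Psi$ is strictly positive definite. ∎

We use the master theorem of Yang (2020) in the following form. Fix finitely many inputs and take the forward and backward vectors at initialization, scaled to have coordinates of order one. The coordinate average of any polynomially bounded function of these vectors converges almost surely. Its limit is the Gaussian expectation obtained by replacing transposed weight matrices with independent copies.

This gives $K_0\to K_{\rm NT}$, with the formulas of Section 3.1. It also shows that $f_0$ converges in finite-dimensional distribution to a centered Gaussian process with variance in $(0,K_{\rm NT}(1)]$.

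**Lemma 1.** *Fix $x$ and $R$. Then $\sup_{\|\theta-\theta_0\|\le R}\|\nabla_\theta f(x;\theta)-\nabla_\theta f(x;\theta_0)\|\to0$ in probability. The supremum includes all Clarke subgradients.*

*Proof.* With probability tending to one, all weight matrices have operator norm $O(\sqrt m)$ and all activations have norm $O(1)$. By induction over layers, on the ball the pre-activations move by $O(1)$ and the activations by $O(m^{-1/2})$, in Euclidean norm.

A ReLU derivative can change only where the initial pre-activation is at most $\epsilon$ in absolute value, or on $O(\epsilon^{-2})$ other coordinates. The initial pre-activations have a nondegenerate Gaussian limiting empirical law. Hence only $o_P(m)$ derivatives change.

Each initial backward vector $v=\partial f/\partial\alpha^{(l)}$ or $\partial f/\partial\tilde\alpha^{(l)}$ has $\|v\|_4^4=O_P(m)$. By Cauchy–Schwarz, its restriction to any $o(m)$ coordinates has norm $o_P(\sqrt m)$. Backward induction shows that every backward vector moves by $o_P(\sqrt m)$.

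The output block of the gradient is $\alpha^{(L)}$. Up to a constant, every other block is $m^{-1/2}$ times a backward vector, possibly masked by ReLU derivatives, tensored with an activation, with $x$, or with $1$. Each block therefore moves by $o_P(1)$. The bound passes to limits and convex combinations of gradients. ∎

## Appendix B. The Boundary Inequality

**Lemma 2.** *Let $x$ be a random point of $\mathbb S$ and $w$ a random signed measure on $\mathbb S$ of bounded total variation, with $(x,w)$ independent of $(\omega,\tau)$. Put*
$$f=\int y(z)\,w(dz),\qquad s_l=\mathbb E\int(x\cdot z)^l\,w(dz).$$
*Suppose that, for an integer $\Lambda\ge1$,*
$$s_l\le1\ \text{ for all }l,\qquad\sum_{l\ge0}(s_l)_+\le\Lambda,\qquad s_0\ge1-\frac{1}{1000\sqrt\Lambda}.$$
*Then $\mathbb P(y(x)f<0)\cdot\mathbb Ef^2\ge(2000\Lambda)^{-4}$.*

*Proof.* Let $\Phi$ be the standard normal distribution function, $h_l$ the orthonormal Hermite polynomials, and $Z\sim N(0,1)$. Set $\delta=\Lambda^{-3/2}/2000$ and
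$$I_l(v)=\mathbb E\big[h_l(Z)\mathbf 1\{\Phi(Z)\le v\}\big],\qquad\Delta_l(v)=I_l(v)-I_l(v-\delta).$$
Note that $I_l(v)=0$ for $v\le0$. For $v,v'\in[0,1]$, Parseval's identity and Cauchy–Schwarz give
$$\sum_l\big(I_l(v)-I_l(v')\big)^2=|v-v'|,\qquad\int_0^1\Delta_l(v)^2\,dv\le\delta^2.\tag{3}$$
For odd $l=2j+1$, direct integration gives
$$I_l(1/2)^2=\frac1{2\pi l}\binom{2j}{j}4^{-j}\ge\frac{l^{-3/2}}9.\tag{4}$$

The variable $V=\Phi(\tau)$ is uniform, and $y(z)=1-2\cdot\mathbf 1\{\Phi(\omega\cdot z)\le V\}$ almost surely. Consider the layer
$$\mathcal W=\{V\le1/2,\ \ V-\delta<\Phi(\omega\cdot x)\le V\},$$
on which $y(x)=-1$. Since $\mathbb E\,h_l(\omega\cdot x)h_{l'}(\omega\cdot z)=(x\cdot z)^l\mathbf 1\{l=l'\}$,
$$\mathbb E[\mathbf 1_{\mathcal W}f]=\sum_ls_l\int_0^{1/2}\Delta_l(v)\big(\mathbf 1\{l=0\}-2I_l(v)\big)\,dv.$$
The series converges absolutely by (3). Substitute
$$2\Delta_l(v)I_l(v)=I_l(v)^2-I_l(v-\delta)^2+\Delta_l(v)^2.$$
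The integrals telescope. Using $I_0(v)=v=\sum_lI_l(v)^2$, we obtain
$$\mathbb E[\mathbf 1_{\mathcal W}f]=\int_{1/2-\delta}^{1/2}\Big[\sum_l(1-s_l)I_l(v)^2-(1-s_0)v\Big]dv-\sum_ls_l\int_0^{1/2}\Delta_l^2.\tag{5}$$
The last sum is at most $\Lambda\delta^2$.

At most $2\Lambda$ indices have $s_l>1/2$. So there is a set $S$ of $\Lambda$ odd indices below $6\Lambda$ with $s_l\le1/2$. Every term $(1-s_l)I_l(v)^2$ is nonnegative. For $|v-1/2|\le\delta$, (3) and (4) therefore give
$$\sum_l(1-s_l)I_l(v)^2\ge\frac12\Big(\frac12\sum_{l\in S}I_l(1/2)^2-\delta\Big)\ge\frac1{532\sqrt\Lambda}-\frac\delta2.$$
Inserting this in (5),
$$\mathbb E[\mathbf 1_{\mathcal W}f]\ge\frac\delta{\sqrt\Lambda}\Big(\frac1{532}-\frac1{4000}-\frac1{2000}-\frac1{2000}\Big)\ge(2000\Lambda)^{-2}.$$
On $\mathcal W$, a positive value of $f$ is an error. Hence the left side is at most $\sqrt{\mathbb P(y(x)f<0)\,\mathbb Ef^2}$. ∎

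**Lemma 3.** *Let $\rho$ be the inner product of two independent uniform points of $\mathbb S$. For every $N\ge1$,*
$$\sum_{l\ge0}\min\{1,N\,\mathbb E|\rho|^l\}\le10\,k_d(N).$$

*Proof.* The even moments are $m_j=\mathbb E\rho^{2j}=1/D_j$. They satisfy
$$(d-3)m_j=(2j+d-2)m_j-(2j+d)m_{j+1}.$$
With $k=k_d(N)$, summing over $j\ge k$ gives
$$N\sum_{j\ge k}m_j\le\frac{2k+d-2}{d-3}\le2k+2.$$
Since $\mathbb E|\rho|^l\le m_{\lfloor l/2\rfloor}$, the required sum is at most $2(3k+2)\le10k$. ∎

## Appendix C. Least Squares

### C.1 Proof of Theorem 2

Condition on $X$. Write $\hat f(x)=\sum_iw_i(x)y_i$ and $G=g(\mu_0)>0$. Concavity and monotonicity give
$$\min\{1,\lambda/\mu_0\}\le g(\lambda)/G\le\max\{1,\lambda/\mu_0\}.\tag{6}$$

Let $Y_{jq}$, $1\le q\le N_j$, be orthonormal spherical harmonics of degree $j$. They are eigenfunctions of $K$ with eigenvalues $\mu_j$. Since $K\ge0$ pointwise, $\mu_j\le\mu_0$. The functions $e_{jq}=\sqrt{\mu_j}\,Y_{jq}$ with $\mu_j>0$ form an orthonormal basis of the space $\mathcal H$ of $K$.

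Put $K_z=K(z,\cdot)$ and $\hat T=\frac1n\sum_iK_{x_i}\otimes K_{x_i}$. This operator has rank at most $n$ and trace $K(1)$. Define the learnability of degree $j$ by
$$p_j=\frac1{GN_j}\sum_q\mathbb E_x\Big[Y_{jq}(x)\sum_iw_i(x)Y_{jq}(x_i)\Big].$$
We have $\mathbb E_x[Y_{jq}(x)K(x,X)]=\mu_jY_{jq}(X)^\top$. By (1), $p_j=0$ if $\mu_j=0$, and otherwise
$$p_j=\frac1{GN_j}\sum_q\langle e_{jq},g(\hat T)e_{jq}\rangle_{\mathcal H}.$$

We need three estimates. First, the addition formula $\sum_qY_{jq}^2=N_j$ gives $N_j^{-1}\sum_q\langle e_{jq},\hat Te_{jq}\rangle=\mu_j$. Jensen's inequality then yields
$$0\le p_j\le g(\mu_j)/G\le1.$$
Second, (6) gives
$$\sum_jN_jp_j=\operatorname{tr}g(\hat T)/G\le n+\Gamma\le2n.$$
Third, let $e_0=\sqrt{\mu_0}$ be the constant basis function. By (6), $g(\lambda)/G\ge1-|\lambda-\mu_0|/\mu_0$, so
$$p_0\ge1-\zeta,\qquad\zeta=\|\hat Te_0-\mu_0e_0\|_{\mathcal H}/\mu_0.$$
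The vector $\hat Te_0$ averages the independent vectors $\sqrt{\mu_0}K_{x_i}$, which have mean $\mu_0e_0$. Thus $\mathbb E\zeta^2\le\Gamma/n$.

Now expand $(x\cdot z)^l=\sum_j\nu_{lj}\sum_qY_{jq}(x)Y_{jq}(z)$. This kernel is positive semidefinite with unit diagonal. Hence $0\le\nu_{lj}\le\mathbb E|\rho|^l$ and $\sum_jN_j\nu_{lj}=1$. For the measure $w=G^{-1}\sum_iw_i(x)\delta_{x_i}$, we get
$$s_l=\sum_j\nu_{lj}N_jp_j,\qquad0\le s_l\le\min\{1,2n\,\mathbb E|\rho|^l\},\qquad s_0=p_0.$$
By Lemma 3 we may take $\Lambda=20k_d(n)\le Cn^{2/3}$.

With probability at least $1/2$ over $X$, both $\zeta\le2\sqrt{\Gamma/n}$ and $\mathbb E[\hat f(x)^2/G^2\mid X]\le4M$. For $n\ge C\Gamma^3$, the first inequality implies $\zeta\le1/(1000\sqrt\Lambda)$. Lemma 2 applies to every such $X$, and averaging proves the lower bound.

Finally, suppose $K\succeq\beta\Psi$. Since $\sum_iw_i(x)K_{x_i}=g(\hat T)K_x$ and $\|\hat T\|\le K(1)$,
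$$\mathbb E_{\omega,\tau}\hat f(x)^2=\sum_{i,j}w_iw_j\Psi(x_i\cdot x_j)\le\beta^{-1}\|g(\hat T)K_x\|_{\mathcal H}^2\le\beta^{-1}\Gamma^2G^2K(1).\qquad∎$$

### C.2 Proof of Theorem 3

Condition on $N=n+1$ inputs, with Gram matrix $\mathbf K$. Let $\Pi$ be the projection onto $\mathbf 1^\perp$, and put $P=(\Pi(\mathbf K+\gamma I)\Pi)^+$.

For real labels on these $N$ points, the minimum of (2) divided by $\gamma$ equals
$$\min_\beta\,(\mathbf y-\beta\mathbf 1)^\top(\mathbf K+\gamma I)^{-1}(\mathbf y-\beta\mathbf 1)=\mathbf y^\top P\mathbf y.$$
For $\gamma=0$, this is the smallest value of $\|h\|_{\mathcal H}^2$ among interpolants. Minimizing also over $y_i$ deletes the $i$-th observation. The minimizing value is therefore the leave-one-out prediction:
$$\hat f^{(-i)}(x_i)=-P_{ii}^{-1}\sum_{j\ne i}P_{ij}y_j.$$
Here $P_{ii}>0$, because the null space of $P$ is spanned by $\mathbf 1$.

Put $Q=P/\|P\|$. Then $0\preceq Q\preceq I$, $Q\mathbf 1=0$ and $\operatorname{tr}Q=N\chi$. Choose $i$ uniformly at random and set
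$$x=x_i,\qquad w=-\chi^{-1}\sum_{j\ne i}Q_{ij}\delta_{x_j}.$$
Then $f=\int y\,dw$ has the sign of $\hat f^{(-i)}(x_i)$. Also $\mathbb Ef^2\le\chi^{-2}$, because $\|Q-\operatorname{diag}Q\|\le1$.

Let $R_l$ be the positive semidefinite matrix with entries $(x_i\cdot x_j)^l$. We have
$$s_l=-\frac1{N\chi}\sum_{i\ne j}Q_{ij}(x_i\cdot x_j)^l=1-\frac{\operatorname{tr}(QR_l)}{\operatorname{tr}Q}.$$
Thus $s_0=1$ and $s_l\le1$. When $\chi\ge\chi_0$, the bound $|Q_{ij}|\le1$ gives
$$\sum_l(s_l)_+\le\sum_l\min\Big\{1,\frac1{N\chi_0}\sum_{i\ne j}|x_i\cdot x_j|^l\Big\}.$$
By the density bound and Lemma 3, the right side has expectation at most $10k$, where $k=k_d(Dn/\chi_0)$.

With probability at least $1/4$, we therefore have $\chi\ge\chi_0$ and may take $\Lambda=40k$. On that event, Lemma 2 bounds the leave-one-out error from below by $c\chi_0^2k^{-4}$. By exchangeability, the expected leave-one-out error is $\mathcal E^-(\hat f)$. ∎

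### C.3 Proof of Proposition 2

Write $K=K_{\rm NT}$, and let $v(x)$ be the squared distance in $\mathcal H$ from $K_x$ to the span of the $K_{x_i}$. Since $\Psi\preceq CK$,
$$\mathcal E^+(\hat f)\le\mathbb E\big(\hat f(x)-y(x)\big)^2\le C\,\mathbb Ev(x).$$
Proposition 1 gives $v(x)\le C\min_i\|x-x_i\|$, whose expectation is at most $C_dn^{-1/(d-1)}$.

For the second bound, let $\gamma=K(1)$ and let $\bar{\mathbf K}$ be the Gram matrix of $(x,X)$. By the Schur complement formula, the diagonal entry of $\bar{\mathbf K}(\bar{\mathbf K}+\gamma I)^{-1}$ at $x$ is at least $v(x)/(2\gamma)$.

Split the power series of $K$ at degree $l$. The lower part has rank at most $\binom{d+l}l$. The upper part has diagonal at most $2(K(1)-K(1-1/l))\le Cl^{-1/2}$. Hence
$$\operatorname{tr}\bar{\mathbf K}(\bar{\mathbf K}+\gamma I)^{-1}\le\binom{d+l}l+C(n+1)l^{-1/2}.$$
Exchangeability completes the proof. ∎

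## Appendix D. Proof of Theorem 1

Write $K=K_{\rm NT}$. Condition on the halfspace and all inputs. Almost surely $\lambda_0=\lambda_{\min}(\mathbf K)>0$. Put $z_i=y_if_t(x_i)$.

### D.1 Part (a)

Suppose $\ell$ has no minimizer, so that $\ell'<0$ everywhere. We follow Yu, Tian and Chen (2025). If every entry of $K_t(X,X)$ stayed within $\lambda_0/(2n)$ of $\mathbf K$, then
$$-\dot{\mathcal L}=\|\dot\theta\|^2\ge\frac{\lambda_0}2\sum_i\ell'(z_i)^2.\tag{7}$$
Since $\mathcal L\ge0$, this forces $z_1\to\infty$ along a sequence of times. But the gradient blocks of the output weights and the last bias give $|f_t(x_1)|\le C\sqrt m\,K_t(x_1,x_1)$, by Cauchy–Schwarz. This is a contradiction at every width.

Now suppose $\ell$ has a minimizer $z_*$, necessarily positive. Put $E=\mathcal L-n\ell(z_*)$. The initial loss is bounded in probability, and the loss decreases. Outside an event of arbitrarily small probability, all $z_i$ therefore remain in a fixed compact interval containing $z_*$, on which $\ell''\ge\mu>0$.

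By Lemma 1, with probability tending to one, (7) holds while $\|\theta_t-\theta_0\|\le R$. During that time $\|\dot\theta\|^2\ge\lambda_0\mu E$. So $E$ decays exponentially, and
$$\int\|\dot\theta\|\,dt\le\int\frac{-\dot E}{\sqrt{\lambda_0\mu E}}\,dt\le2\sqrt{\frac{E(0)}{\lambda_0\mu}}.$$
For $R$ larger than this bound, the path never leaves the ball. Lemma 1 then gives uniform convergence.

### D.2 Parts (b) and (c)

We remain in the second case. By (7), $\int_0^\infty|\ell'(z_i)|\,dt=O_P(1)$. Apply Lemma 1 also at the test point and integrate the equation for $f_t$. Uniformly in $t$,
$$f_t(x)-f_0(x)=K(x,X)\mathbf K^{-1}\big(f_t(X)-f_0(X)\big)+o_P(1).\tag{8}$$

If $t_m\to\infty$, then $f_{t_m}(X)\to z_*\mathbf y$ in probability. By (8), $f_{t_m}(x)$ converges in distribution to $z_*\hat f(x)+\xi$. Here $\hat f$ is the interpolant, and $\xi$ is a centered Gaussian coming from $f_0$.

By the symmetry of $\xi$, this limit has the wrong sign with probability at least $1/2$ whenever $\hat f(x)$ does. The portmanteau theorem and Fatou's lemma give
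$$\liminf_m\mathcal E^-(f_{t_m})\ge\tfrac12\mathcal E^-(\hat f).$$
By Proposition 1, the quantities $\Gamma$ and $M$ in Theorem 2 are bounded in terms of $L$ and $a$. This proves (b).

For the square loss, Duhamel's formula gives, uniformly in $t$,
$$f_t(X)-\mathbf y=e^{-t\mathbf K}\big(f_0(X)-\mathbf y\big)+o_P(1).$$
It suffices to treat subsequences with $t_m\to t\in[0,\infty]$. If $t>0$, repeat the preceding argument with the filter $1-e^{-nt\lambda}$, read as interpolation when $t=\infty$. If $t=0$, the limit is a nondegenerate centered Gaussian, whose error is $1/2$. This proves (c).

### D.3 Part (d)

For cross-entropy, $|\ell'|\le1$, so the parameters move by $O_P(1)$ on $[0,t]$. By Lemma 1 and Grönwall's inequality, $f_t(x)$ converges in distribution to $(\phi+F_t)(x)$. Here $\phi$ is the limiting Gaussian process of $f_0$, and $F_t$ is the gradient flow in $\mathcal H$, started at zero, of the convex functional
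$$\mathcal L(F)=\sum_i\ell\big(y_i(\phi+F)(x_i)\big).$$
By the portmanteau theorem, it suffices to bound $\mathcal E^+(\phi+F_t)$. This equals the expected leave-one-out error on $N=n+1$ points.

*A separating function.* Let $k=k_d(n^3)$. With probability $1-O(1/n)$,
$$\max_i|\phi(x_i)|\le C\ln n,\qquad\sum_{i\ne j}(x_i\cdot x_j)^{2k}\le\tfrac14.$$
We work on this event. Then $R_l\succeq I/2$ for all $l\ge k$, with $R_l$ as in Appendix C.2.

The odd coefficients of $\arcsin$ have order $q^{-3/2}$. At least half the coefficient mass of $((1+\rho)/2)^q$ lies in degrees at least $q/2$. So the coefficients of $\Psi$ of degree at least $k$ sum to at least $ck^{-1/2}$. It follows that $\mathbf K\succeq ck^{-1/2}I$.

For $A>0$, add to $A(\omega\cdot x-\tau)$ the minimum-norm interpolant of the values $y_i(1-A|\omega\cdot x_i-\tau|)_+$. The result $u$ satisfies $y_iu(x_i)\ge1$ for all $i$. By Proposition 1, its norm $B\ge c$ obeys
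$$\mathbb E_{\omega,\tau}B^2\le C\big(A^2d+\sqrt k\,n/A\big).$$
Taking $A=(n\sqrt k/d)^{1/3}$ gives $\mathbb E_{\omega,\tau}B^2\le Cn(dk/n)^{1/3}$.

*Counting errors.* Put $\lambda=\ln(Nt)+\max_i|\phi(x_i)|$, so that $t\mathcal L(\lambda u)\le1$. Convexity and the monotonicity of the loss give
$$\tfrac12\|F_t-\lambda u\|^2+t\mathcal L(F_t)\le\tfrac12\lambda^2B^2+1.$$
Write $F_t=\sum_i\beta_iy_iK_{x_i}$, where $\beta_i=\int_0^t|\ell'(z_i)|\,ds$ and $z_i$ now denotes the margin of $\phi+F$. Then
$$\mathcal L(F_t)\le C\lambda^2B^2/t,\qquad\sum_i\beta_i\le\langle F_t,u\rangle\le C\lambda B^2.$$

Gradients of convex functions are monotone, so deleting observation $i$ moves $F_t$ by at most $\sqrt{K(1)}\,\beta_i$ in $\mathcal H$. A leave-one-out error at $i$ thus implies $z_i\le K(1)\beta_i$. With $q=1+\frac12\ln t$, this requires $z_i\le q$ or $\beta_i\ge q/K(1)$.

For all $t\ge1$, the number of such indices is at most
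$$\frac{\mathcal L(F_t)}{\ell(q)}+\frac{K(1)\sum_i\beta_i}q\le CB^2\Big(\frac{\lambda^2}{\sqrt t}+\frac\lambda q\Big)\le CB^2\ln^2n.$$
Dividing by $N$ and taking expectations proves (d). ∎
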